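# Maxima of Linear Functions and the Sample Complexity of $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Rademacher complexity of the maximum of $k$ norm-bounded linear functions on a Hilbert space, which governs generalization in $k$-means clustering. Biau et al. [2008] bounded it by $O(k/\sqrt n)$. Later work brought the dependence on $k$ close to $\sqrt k$ at the price of logarithmic factors in $n$, and the correct order remained open. We show that it is $\Theta(\min\{1,\sqrt{k\log k/n}\})$ for all $n\ge1$ and $k\ge2$. Consequently, empirical risk minimization for $k$-means has excess distortion $O(\sqrt{k\log k/n})$ in every dimension. We also prove that every clustering algorithm needs $\Omega(k\log k)$ samples to reach a small constant excess distortion. Thus the lower bound $\sqrt{k/n}$ of Bartlett et al. [1998] is not attainable in general, and the best coefficient of $n^{-1/2}$ in a dimension-free guarantee is $\Theta(\sqrt{k\log k})$. The upper bound runs a greedy online learner on the fixed sample and charges its updates at all scales to one potential. The lower bound is built from algebraic geometry codes.

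## 1 Introduction

Suppose that you run a clothing company and can afford to manufacture only $k$ sizes. You scan $n$ customers, record a very large number of measurements for each, and choose the $k$ sizes that fit them best. You would like these sizes to fit future customers almost as well as any $k$ sizes could. Is a fixed number of scans per size enough, however many sizes and measurements there are?

This is the statistical version of *$k$-means clustering*. A learner receives $n$ independent samples from an unknown distribution on the unit ball of a Hilbert space and outputs $k$ centers. Its distortion is the expected squared distance from a fresh point to the nearest center. Expanding the square turns this loss into a maximum of $k$ linear functions. The same maximum appears in multiclass linear classification and in learning polytopes with a margin. We address the following question:

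> *What is the dimension-free complexity of a maximum of $k$ linear functions, and must a clustering algorithm pay for all of it?*

### 1.1 Clustering and Maxima of Linear Functions

Bartlett et al. [1998] showed that, in high dimension, every algorithm has worst-case excess distortion $\Omega(\sqrt{k/n})$. Biau et al. [2008] proved the dimension-free upper bound $O(k/\sqrt n)$. Several works have tried to close this gap. Fefferman et al. [2016] and Foster and Rakhlin [2019] obtained $\sqrt{k/n}$ times powers of $\log n$. A note of Kontorovich [2018] treated maxima of hyperplanes directly, but Attias and Kontorovich [2024] found a flaw in its argument.

The best bound that Attias and Kontorovich record is
$$O\Big(\log(n/k)\sqrt{k\log k/n}\Big).$$
They credit it to Zhivotovskiy, building on Appert and Catoni [2021]. For fixed $k$ and large $n$, all of these later bounds are weaker than that of Biau et al. They also leave open whether the logarithm of $k$ is necessary. Appendix A describes further related work.

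### 1.2 Main Results and Techniques

We show that the logarithms of $n$ can be removed and that the logarithm of $k$ cannot.

#### 1.2.1 Rademacher Complexity

Let $\mathrm R(n,k)$ be the worst-case Rademacher complexity, on $n$ points of the unit ball, of maxima of $k$ linear functions of norm at most one.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $n\ge1$ and $k\ge2$,*
$$c\min\Big\{1,\sqrt{\tfrac{k\log k}{n}}\Big\}\le \mathrm R(n,k)\le C\min\Big\{1,\sqrt{\tfrac{k\log k}{n}}\Big\}.$$

The usual proofs approximate all $nk$ values of the linear functions at each scale and then add up the scales, which introduces powers of $\log n$. We use such approximations only to nominate candidates for the maximizer. They come from a greedy learner whose total progress over all scales is bounded.

A random constant fraction of the $k$ functions is exceeded, at an average point, by only a constant number of the others. Hence $O(n)$ candidates suffice, and their values can be approximated as in a linear problem. The random fraction carries a small part of the total norm, so its contribution can be absorbed into the quantity being bounded. Section 3 gives the proof.

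#### 1.2.2 Clustering

Let $\Delta^\star(n,k)$ be the minimax expected excess distortion.

**Theorem 2.** *There are universal constants $c,C,k_0>0$ such that, for all $n\ge1$ and $k\ge k_0$,*
$$c\min\Big\{1,\tfrac{k\log k}{n}\Big\}\le\Delta^\star(n,k)\le C\sqrt{\tfrac{k\log k}{n}}.$$
*Empirical risk minimization satisfies the upper bound for every $k\ge 2$. In particular,*
$$\sup_{n\ge 1}\sqrt n\,\Delta^\star(n,k)=\Theta\big(\sqrt{k\log k}\big).$$

For the lower bound, we construct points of $\Theta(\log k)$ types. Points of the same type are too far apart to be clustered well. However, there are many tight clusters containing one point of each type. A random subset of $\Theta(k\log k)$ points can be almost covered by $k$ such clusters, but a learner cannot find them after seeing only a small part of the subset.

The two sides of Theorem 2 match when $n$ has order $k\log k$. We do not determine $\Delta^\star(n,k)$ up to constants for much larger $n$; see Section 6.

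## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be a separable, infinite-dimensional real Hilbert space with closed unit ball $\mathbb B$. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For $W=(w_1,\dots,w_k)\in\mathcal H^k$, let $\|W\|^2=\sum_j\|w_j\|^2$. Norms of vectors and arrays are Euclidean. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $k\ge2$.

### 2.2 Rademacher Complexity and Clustering

With independent uniform signs $\epsilon_1,\dots,\epsilon_n$, define
$$\mathrm R(n,k):=\sup_{x_1,\dots,x_n\in\mathbb B}\ \mathbb E\sup_{w_1,\dots,w_k\in\mathbb B}\frac1n\sum_{i=1}^n\epsilon_i\max_{j\in[k]}\langle w_j,x_i\rangle .$$
For a distribution $P$ on $\mathbb B$ and centers $\mathbf c\in\mathcal H^k$, the distortion is $\mathcal D_P(\mathbf c):=\mathbb E_{x\sim P}\min_j\|x-c_j\|^2$. We set
$$\Delta^\star(n,k):=\inf_{\hat{\mathbf c}}\ \sup_P\Big(\mathbb E\,\mathcal D_P(\hat{\mathbf c})-\inf_{\mathbf c}\mathcal D_P(\mathbf c)\Big),$$
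where $\hat{\mathbf c}$ ranges over all, possibly randomized, algorithms that receive $n$ independent samples from $P$.

### 2.3 Gaussian Width and Succinct Sequences

The Gaussian width of a bounded set $T\subseteq\mathbb R^n$ is $\omega(T):=\mathbb E\sup_{t\in T}\langle\mathbf g,t\rangle$, where $\mathbf g$ is standard Gaussian. The corresponding average with random signs is at most $\sqrt{\pi/2}\,\omega(T)$. We use the following form of Talagrand's majorizing measure theorem, derived in Appendix B.

**Proposition 1.** *Let $T\subseteq\mathbb R^n$ be bounded and nonempty, and let $a\ge1$.*

1. *If the nonempty sets $T_0,T_1,\ldots\subseteq\mathbb R^n$ satisfy $|T_l|\le2^{a2^l}$, then*
$$\omega(T)\le C\sqrt a\,\Big(\operatorname{diam}T+\sup_{t\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,T_l)\Big).$$
2. *There are such sets with $\sup_{t\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,T_l)\le C\omega(T)/\sqrt a$.*

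**Definition 1** (Succinct sequence). A sequence $(z_l)_{l\ge0}$ of functions on a set $\mathcal W$ is *succinct* if $z_l$ takes at most $k^{C2^l}$ values, for a universal constant $C$.

If $(z_l)$ is succinct, so is its sequence of prefixes $(z_0,\dots,z_l)$. So is any sequence computed from the prefixes of a bounded number of succinct sequences. We usually suppress the argument $W\in\mathcal W$.

## 3 The Complexity of Maxima of Linear Functions

We prove a more general upper bound, which allows offsets and constrains only the total norm.

**Theorem 3** (Width bound). *For all $x_1,\dots,x_n\in\mathbb B$, $b\in\mathbb R^{n\times k}$ and $\Lambda>0$,*
$$\mathbb E\sup_{\|W\|\le\Lambda}\ \sum_{i=1}^n\mathbf g_i\max_{j\in[k]}\big(b_{ij}+\langle w_j,x_i\rangle\big)\le C\Lambda\sqrt{n\log k}.$$

Taking $\Lambda=\sqrt k$ and using $\mathrm R(n,k)\le1$ gives the upper bound in Theorem 1. We also obtain a bound for multiclass margins.

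**Corollary 1.** *For all $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb B\times[k]$,*
$$\mathbb E\sup_{\|W\|\le\Lambda}\frac1n\sum_{i=1}^n\epsilon_i\Big(\langle w_{y_i},x_i\rangle-\max_{j\ne y_i}\langle w_j,x_i\rangle\Big)\le C\Lambda\sqrt{\frac{\log k}{n}}.$$

*Proof.* The linear term contributes at most $\Lambda/\sqrt n$. For the other term, apply Theorem 3 with $b_{iy_i}=-2\Lambda$ and all other offsets zero. ∎

We now prove Theorem 3. By scaling, assume $\Lambda=1$. We may take $W$ in the finite-dimensional space $\mathcal V=\operatorname{span}(x_1,\dots,x_n)^k$. For $e=(i,j)$, let $a_e\in\mathcal V$ have $x_i$ in position $j$ and zero elsewhere. Define
$$(AW)_e=\langle W,a_e\rangle,\qquad v=b+AW,\qquad \phi_i(W)=\max_jv_{ij}.$$
Let $u_1,u_2,\dots$ be an orthonormal basis of right singular vectors of $A$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Lists of singular values are padded with zeros, and singular vectors with index beyond the dimension are omitted. Since $\|a_e\|\le1$, we have $\sum_p\sigma_p^2\le nk$.

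We use two elementary inequalities. For a nonincreasing nonnegative sequence $(\lambda_p)$ and an integer $h\ge1$, grouping the indices dyadically gives
$$\sum_{m\ge0}2^m\lambda_{h2^m}^2\le\frac2h\sum_p\lambda_p^2. \tag{1}$$
For nonnegative sequences $(\tau_m)$ and $(q_m)$ with $\sum_m q_m^2\le1$, exchanging the sums and applying Cauchy–Schwarz gives
$$\sum_{l\ge0}2^{l/2}\sum_{m\ge l}\tau_mq_m\le4\Big(\sum_m2^m\tau_m^2\Big)^{1/2}. \tag{2}$$

In Lemmas 1 and 2, $\mathcal W$ is any subset of the unit ball of $\mathcal V$, and the conclusions hold for every $W\in\mathcal W$.

### 3.1 Rounding on Nested Subspaces

**Lemma 1.** *Let $V_0\subseteq V_1\subseteq\cdots$ be a succinct sequence of subspaces of $\mathcal V$ with $\dim V_l\le2^{l+2}$. Let $P_l$ be the orthogonal projection onto $V_l$. There is a succinct sequence $U_l\in V_l$ such that*
$$\sum_l2^{l/2}\|A(P_lW-U_l)\|\le C\sqrt n.$$

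*Proof.* Set $U_{-1}=0$, $P_{-1}=0$ and $\rho_{-1}=0$. At level $l$, let $N=2^{l+2}$ and $Y=P_lW-U_{l-1}\in V_l$. Let $\rho_l$ be the least positive multiple of $2^{-l}$ that is at least $\|Y\|$.

Expand $Y$ in an orthonormal basis of right singular vectors of $A|_{V_l}$, fixed in advance for each subspace. The $p$-th singular value of this restriction is at most $\sigma_p$. Round the $p$-th coordinate toward zero to a multiple $z_p\delta_p$ of
$$\delta_p=\frac{\rho_l\,p}{2kN^{3/2}},$$
and add the rounded vector to $U_{l-1}$ to obtain $U_l$.

We have $\|P_lW-U_l\|\le\rho_l/2$. Hence
$$\rho_l\le\|(P_l-P_{l-1})W\|+\rho_{l-1}/2+2^{-l}.$$
The vectors $(P_l-P_{l-1})W$ are orthogonal, so $(\sum_l\rho_l^2)^{1/2}\le2(1+\sqrt{4/3})<5$. In particular, $\rho_l$ takes at most $5\cdot2^l$ values.

The rounded vector has norm at most $\rho_l$, so $\sum_{p\le N}(z_pp/(kN))^2\le4N$. The number of integer vectors satisfying this inequality is at most
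$$e^{4N}\prod_{p\le N}\sum_{z\in\mathbb Z}e^{-(zp/(kN))^2}\le e^{4N}\prod_{p\le N}\frac{3kN}{p}\le(3e^5k)^N.$$
Thus $(U_l)$ is succinct.

Finally, put $\beta_l^2=\sum_{p\le N}(p/N)^2\sigma_p^2$. Then
$$2^{l/2}\|A(P_lW-U_l)\|\le2^{l/2}\Big(\sum_{p\le N}\sigma_p^2\delta_p^2\Big)^{1/2}\le\frac{\rho_l\beta_l}{k}.$$
Since $\sum_l\beta_l^2\le\frac43\sum_p\sigma_p^2\le\frac43nk$, Cauchy–Schwarz proves the lemma. ∎

### 3.2 Approximating a Growing Set of Entries

For $E\subseteq[n]\times[k]$, let $A_EW$ be the restriction of $AW$ to $E$.

**Lemma 2.** *Let $E_0\subseteq E_1\subseteq\cdots$ be a succinct sequence of subsets of $[n]\times[k]$, each of size at most $M$. There is a succinct sequence $U_l\in\mathcal V$ such that*
$$\sum_l2^{l/2}\|A_{E_l}(W-U_l)\|\le C(\sqrt M+\sqrt n).$$

*Proof.* Fix an ordered basis of right singular vectors for each $A_E$. Let $V_l$ be spanned by the first $2^m$ such vectors of $A_{E_m}$, for all $m\le l$. These spaces satisfy the hypotheses of Lemma 1 and eventually equal $\mathcal V$. Take $U_l$ from that lemma.

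Let $\tau_m$ be the $2^m$-th singular value of $A_E$, where $E=\bigcup_lE_l$. By (1), $\sum_m2^m\tau_m^2\le2M$. Put $q_m=\|(P_{m+1}-P_m)W\|$. Deleting rows cannot increase singular values. Therefore, for $m\ge l$,
$$\|A_{E_l}(P_{m+1}-P_m)W\|\le\|A_{E_m}(P_{m+1}-P_m)W\|\le\tau_mq_m.$$
It follows that
$$\|A_{E_l}(W-U_l)\|\le\sum_{m\ge l}\tau_mq_m+\|A(P_lW-U_l)\|.$$
Now apply (2) and Lemma 1. ∎

### 3.3 Approximating All Entries with a Greedy Learner

The next lemma approximates all entries of $v$ to precision $s_l$, apart from outliers whose total size over all levels is controlled.

**Lemma 3.** *There is a random seed $\xi$, and a subset $\mathcal W_\xi$ of the unit ball of $\mathcal V$, such that each $W$ in the ball belongs to $\mathcal W_\xi$ with probability at least $3/4$. For each value of $\xi$, there are succinct sequences $\hat v^l\in\mathbb R^{n\times k}$ and $s_l>0$ on $\mathcal W_\xi$ satisfying:*

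- *(a) $s_{l+1}\le2^{-1/4}s_l$ for all $l$;*
- *(b) $\sum_l2^ls_l^2\le C$;*
- *(c) $\sum_ls_l^{-2}\sum_e\big(|v_e-\hat v^l_e|-s_l\big)_+^2\le Cn$.*

*Proof.* **Tests.** Let $F_l$ project onto the span of $\{u_p:2^l<p\le k2^l\}$, and let $H_l$ project onto the span of $\{u_p:p>k2^l\}$. Set
$$t_l=\sum_e\|F_la_e\|^2=\sum_{2^l<p\le k2^l}\sigma_p^2.$$
Each index $p$ occurs at no more than $1+\log_2k\le k$ levels, so $\sum_lt_l\le nk^2$.

A *level-$l$ test* is the random unit vector $\zeta=F_la_e/\|F_la_e\|$, where $e$ is drawn with probability $\|F_la_e\|^2/t_l$. If $t_l=0$, set $\zeta=0$. For $Y\in\mathcal V$, let $\mu_l(Y)$ be the expected maximum of $\langle Y,\zeta\rangle^2$ over $k^2$ independent tests. Writing $\mu=\mu_l(Y)$, we claim that
$$\sum_e\Big(|\langle Y,F_la_e\rangle|-\sqrt{2\mu}\Big)_+^2\le\frac{2\mu t_l}{k^2}. \tag{3}$$

This is clear if $\mu=0$. Otherwise, let $Z=\langle Y,\zeta\rangle^2$. By Markov's inequality, $k^2-1$ independent copies of $Z$ are all at most $2\mu$ with probability at least $1/2$. Summing over the disjoint events on which exactly one of $k^2$ copies exceeds $2\mu$ gives
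$$\mu\ge\tfrac12k^2\,\mathbb E\big[Z\,\mathbf 1\{Z>2\mu\}\big].$$
Since $\|F_la_e\|\le1$, the left side of (3) is at most $t_l\,\mathbb E[Z\,\mathbf 1\{Z>2\mu\}]$. This proves (3).

**The learner.** We maintain a subspace $V$, initially $\{0\}$, and the residual $Y$ of $W$ after orthogonal projection onto $V$. At level $l$, we first add $u_1,\dots,u_{2^l}$ to $V$. We then play $2^l$ rounds, each consisting of three steps:

1. Record $\mu_l(Y)$.
2. Read $k^2$ fresh level-$l$ tests from the seed.
3. Add to $V$ a test that maximizes $\langle Y,\zeta\rangle^2$.

The distribution of the seed does not depend on $W$. Adding $\zeta$ decreases $\|Y\|^2$ by at least $\langle Y,\zeta\rangle^2$. Therefore, the expected sum of all recorded values, over all levels, is at most one. Let $\mathcal W_\xi$ consist of the $W$ for which this sum is at most four. Markov's inequality gives the required probability.

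Choose a round of level $l$ with the smallest recorded value, and call that value $\mu_l$. Let $V_l$ and $Y_l$ be the subspace and residual at the start of that round. On $\mathcal W_\xi$,
$$\sum_l2^l\mu_l\le4.$$
The spaces $V_l$ are nested and satisfy $\dim V_l\le2^{l+2}$. Given the seed, $V_l$ is specified by the chosen round and fewer than $2^{l+1}$ choices among $k^2$ tests. Thus $(V_l)$ is succinct. Take $U_l$ from Lemma 1 and set $\hat v^l=b+AU_l$.

**The error.** The space $V_l$ contains $u_1,\dots,u_{2^l}$ and lies in the span of $u_1,\dots,u_{k2^l}$. Hence $Y_l=F_lY_l+H_lW$. By (3),
$$o_l:=\Big(\sum_e\big(|v_e-\hat v^l_e|-\sqrt{2\mu_l}\big)_+^2\Big)^{1/2}\le\frac{\sqrt{2\mu_lt_l}}k+\|AH_lW\|+\|A(P_lW-U_l)\|.$$
Multiply by $2^{l/2}$ and sum over $l$. The first term contributes at most $\sqrt{8n}$ by Cauchy–Schwarz. For the second,
$$\|AH_lW\|\le\sum_{m\ge l}\sigma_{k2^m}\|(H_m-H_{m+1})W\|,$$
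so (1) with $h=k$ and (2) bound its contribution by $4\sqrt{2n}$. Lemma 1 handles the third. We conclude that
$$\sum_l2^{l/2}o_l\le C\sqrt n. \tag{4}$$

**The scales.** Put $\tilde s_l^2=2\mu_l+2^{-l/2}o_l/\sqrt n$, so that $\sum_l2^l\tilde s_l^2\le C$. Let $h_l$ be the least integer power of two that is at least
$$\max\Big\{2^{-l},\ \sup_{m\ge l}2^{m/4}\tilde s_m\Big\},$$
and define $s_l=2^{-l/4}h_l\ge\tilde s_l$. Since $2^{-l}\le h_l\le C$, the sequence $(s_l)$ is succinct. Property (a) holds because $(h_l)$ is nonincreasing. For (b),
$$\sum_l2^ls_l^2\le4\sum_l2^{l/2}\Big(4^{-l}+\sum_{m\ge l}2^{m/2}\tilde s_m^2\Big)\le C.$$
The sum in (c) is at most $\sum_lo_l^2/s_l^2\le\sqrt n\sum_l2^{l/2}o_l$, which is at most $Cn$ by (4). ∎

### 3.4 Proof of the Upper Bound $\sqrt{n\log k}$

*Proof (of Theorem 3).* With $k$ fixed, let $\Gamma$ be the supremum of
$$\omega(\{\phi(W):\|W\|\le1\})/\sqrt n$$
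over all $n$, points and offsets. We have $\|\phi(W)-\phi(W')\|\le\|A(W-W')\|$, so the Sudakov–Fernique inequality gives $\Gamma\le\sqrt k$. In particular, $\Gamma$ is finite.

We show that there is a universal $C_1\ge1$ such that, whenever $1/k\le\theta\le1$,
$$\Gamma\le C_1\sqrt{\frac{\log k}{\theta}}+C_1\sqrt\theta\,\Gamma. \tag{5}$$
For $k\ge4C_1^2$, taking $\theta=1/(4C_1^2)$ proves the theorem. For smaller $k$, the bound $\Gamma\le\sqrt k$ suffices. No constant below depends on $\theta$.

**Step 1: a random subset of the functions.** Let $J$ be a uniformly random subset of $[k]$ of size $\lceil\theta k\rceil$, independent of $\xi$. Define
$$\phi_i^J=\max_{j\in J}v_{ij},\qquad N_i=|\{j:v_{ij}>\phi_i^J\}|.$$
In any fixed ordering of $[k]$, the expected number of indices preceding the first member of $J$ is $(k-|J|)/(|J|+1)$. Thus $\mathbb EN_i\le1/\theta$ for each fixed $W$. Also, $\mathbb E\sum_{j\in J}\|w_j\|^2\le2\theta$.

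Let $\mathcal W_{J,\xi}$ consist of the $W\in\mathcal W_\xi$ for which
$$\sum_iN_i\le4n/\theta\qquad\text{and}\qquad\sum_{j\in J}\|w_j\|^2\le8\theta.$$
By Markov's inequality and independence, each $W$ belongs to $\mathcal W_{J,\xi}$ with probability at least $3/8$. In Steps 2–4, we fix $(J,\xi)$ and work on this set.

**Step 2: nominating candidates.** For each point $i$ and level $l$, let $\hat\jmath$ be the first maximizer of $\hat v^l_{ij}$. Nominate $(i,\hat\jmath)$ if
$$\hat v^l_{i\hat\jmath}>\max_{j\in J}\hat v^l_{ij}+4s_l.$$
Let $E_l$ contain all pairs nominated at levels $0,\dots,l$. This sequence is nested and succinct.

Put $\eta_{il}=\max_j|v_{ij}-\hat v^l_{ij}|$, and call $(i,l)$ *bad* if $\eta_{il}>2s_l$. Lemma 3(c) gives
$$\sum_{(i,l)\text{ bad}}\frac{\eta_{il}^2}{s_l^2}\le Cn. \tag{6}$$
In particular, there are at most $Cn$ bad pairs. If $(i,\hat\jmath)$ is nominated at level $l$ and $(i,l)$ is not bad, then $v_{i\hat\jmath}>\phi_i^J$. Therefore,
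$$|E_l|\le\sum_iN_i+Cn\le Cn/\theta. \tag{7}$$

**Step 3: the cost of missing the maximizer.** Define
$$d_{il}=\phi_i-\max\big\{v_{ij}:j\in J\text{ or }(i,j)\in E_l\big\}\ge0.$$
If $(i,\hat\jmath)$ is nominated at level $l$, then $d_{il}\le2\eta_{il}$. Otherwise, $d_{il}\le\phi_i-\phi_i^J\le4s_l+2\eta_{il}$. Thus $d_{il}\le4\eta_{il}$ for bad pairs, and $d_{il}\le8s_l$ for all other pairs.

As $l$ varies, $d_{il}$ takes at most $N_i+1$ values, because the maximum in its definition is either $\phi_i^J$ or one of the $N_i$ larger entries. For any fixed $d>0$, Lemma 3(a) gives
$$\sum_{l:\,d\le8s_l}\frac{d^2}{s_l^2}\le64\sum_{m\ge0}2^{-m/2}\le C.$$
Together with (6), this shows that
$$\sum_{i,l}\frac{d_{il}^2}{s_l^2}\le C\sum_i(N_i+1)+Cn\le Cn/\theta.$$
By Cauchy–Schwarz and Lemma 3(b),
$$\sum_l2^{l/2}\Big(\sum_id_{il}^2\Big)^{1/2}\le C\sqrt{n/\theta}. \tag{8}$$

**Step 4: chaining.** The set of vectors $\phi^J$ with $\sum_{j\in J}\|w_j\|^2\le8\theta$ has width at most $\Gamma\sqrt{8\theta n}$. To see this, rescale and lower the offsets outside $J$ so that those indices never attain the maximum. Proposition 1(2), with $a=\log_2k$, gives a succinct sequence $z^l\in\mathbb R^n$ such that
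$$\sum_l2^{l/2}\|\phi^J-z^l\|\le C\Gamma\sqrt{\frac{\theta n}{\log k}}. \tag{9}$$
Apply Lemma 2 to $(E_l)$, obtaining $(U_l)$. Define the succinct sequence
$$\hat\phi_i^l=\max\Big(\{z_i^l\}\cup\{(b+AU_l)_{ij}:(i,j)\in E_l\}\Big).$$
Then
$$\|\phi-\hat\phi^l\|\le\Big(\sum_id_{il}^2\Big)^{1/2}+\|\phi^J-z^l\|+\|A_{E_l}(W-U_l)\|.$$

Let $T_{J,\xi}=\phi(\mathcal W_{J,\xi}\cup\{0\})$, which has diameter at most $2\sqrt n$. Apply Proposition 1(1) with $a=C\log k$, taking $T_l$ to be the values of $\hat\phi^l$ together with $\phi(0)$. By (7)–(9) and Lemma 2,
$$\omega(T_{J,\xi})\le C\sqrt{\frac{n\log k}{\theta}}+C\Gamma\sqrt{\theta n}. \tag{10}$$

**Step 5: averaging.** Fix $\mathbf g$, and let $W$ maximize $\langle\mathbf g,\phi(W)-\phi(0)\rangle$ over the unit ball. With probability at least $3/8$ over $(J,\xi)$, we have $\phi(W)\in T_{J,\xi}$. Moreover, $\sup_{t\in T_{J,\xi}}\langle\mathbf g,t-\phi(0)\rangle$ is always nonnegative. Taking expectations gives
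$$\omega(\{\phi(W):\|W\|\le1\})\le\tfrac83\,\mathbb E_{J,\xi}\,\omega(T_{J,\xi}).$$
Now (10) implies (5). ∎

## 4 Minimax Rates for $k$-Means

We prove Theorem 2 and then deduce the lower bound in Theorem 1. The last assertion of Theorem 2 follows from its two inequalities, using $n=\lceil k\log k\rceil$ in the lower bound.

### 4.1 Proof of the Upper Bound $\sqrt{k\log k/n}$

*Proof.* Projecting a center onto $\mathbb B$ cannot increase distortion, so it suffices to consider $\mathbf c\in\mathbb B^k$. Put
$$\tilde x=(x,1)/\sqrt2,\qquad w_j=(2c_j,-\|c_j\|^2)/\sqrt5.$$
Both vectors lie in the unit ball of $\mathcal H\oplus\mathbb R\cong\mathcal H$, and
$$\min_j\|x-c_j\|^2=\|x\|^2-\sqrt{10}\max_j\langle w_j,\tilde x\rangle.$$
Let $P_n$ be the empirical distribution, and let $\hat{\mathbf c}$ minimize $\mathcal D_{P_n}$. The term $\|x\|^2$ does not depend on $\mathbf c$, so symmetrization gives
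$$\mathbb E\,\mathcal D_P(\hat{\mathbf c})-\inf_{\mathbf c}\mathcal D_P(\mathbf c)\le\mathbb E\sup_{\mathbf c\in\mathbb B^k}\big(\mathcal D_P(\mathbf c)-\mathcal D_{P_n}(\mathbf c)\big)\le2\sqrt{10}\,\mathrm R(n,k). \tag{11}$$
The upper bound in Theorem 1 finishes the proof. ∎

### 4.2 A Configuration of Points and Lines

**Lemma 4.** *Let $\gamma=1/255$ and $g=256^h$ for an integer $h\ge1$. There are integers $Q\le2^{2040g}$ and $D\ge2^{27g}$, a set $X$ divided into $g$ types of size $Q$, a family of $QD$ subsets of $X$ called lines, and unit vectors $\psi(x)$ for $x\in X$, such that:*

1. *Each line has one point of each type, each point lies on $D$ lines, and two distinct points lie on at most one common line.*
2. *Distinct points $x,x'$ of the same type satisfy $\langle\psi(x),\psi(x')\rangle\le\frac12-\gamma$.*
3. *Each line has a center at squared distance $\frac12$ from $\psi(x)$ for all its points $x$.*

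*Proof.* We use the following result of Garcia and Stichtenoth [1996]. For every prime power $\ell$ and every $h\ge1$, there is a function field with constant field $\mathbb F_{\ell^2}$, genus at most $\ell^h$, and at least $(\ell-1)\ell^h+1$ rational places.

Take $\ell=256$, $q=2^{16}$ and $d=255g$. Fix one rational place, and let $\mathcal P$ be a set of $d$ others. Let $L(m)$ be the space of functions with a pole of order at most $m$ at the fixed place and no other poles. Its elements can be evaluated on $\mathcal P$, with values in $\mathbb F_q$. We need three standard facts [Stichtenoth, 2009, Chapter 1]:

- $L(m)L(m')\subseteq L(m+m')$.
- $m+1-g\le\dim L(m)\le m+1$, and $\dim L(m+1)\le\dim L(m)+1$.
- A nonzero element of $L(m)$ has at most $m$ zeros in $\mathcal P$.

For each $T\subseteq\mathcal P$ of size $d/2$, counting dimensions gives a nonzero function in $L(d/2+g)$ that vanishes on $T$. One function can serve at most $\binom{d/2+g}{g}\le(255e)^g\le2^{10g}$ such sets. The number of sets is at least $2^d/(d+1)\ge2^{254g}$.

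The subspace $L(d/2-3g)$ has at most $q^{4g}=2^{64g}$ cosets in $L(d/2+g)$. Hence some coset $f_0+L(d/2-3g)$ contains a set $S$ of $D\ge2^{180g}$ functions, each with at least $d/2$ zeros in $\mathcal P$.

Let $G=L(d/2-g)$ and $Q=|G|\le q^{d/2}=2^{2040g}$. Choose distinct $\alpha_1,\dots,\alpha_g\in L(2g)$. The points of type $i$ are the pairs $(i,y)$ with $y\in\alpha_if_0+G$. For each $u\in G$ and $f\in S$, define the line
$$\{(i,u+\alpha_if):i\in[g]\}.$$
Its members are points because $\alpha_i(f-f_0)\in G$. A given point lies on exactly one line for each $f\in S$. Two distinct points $(i,y)$ and $(i',y')$ of a line determine $f=(y-y')/(\alpha_i-\alpha_{i'})$, and hence $u$. This proves property 1.

Let $(\mathbf e_{z,a})$ be an orthonormal family indexed by $\mathcal P\times\mathbb F_q$, and set
$$\psi(i,y)=d^{-1/2}\sum_{z\in\mathcal P}\mathbf e_{z,y(z)}.$$
The inner product of two such vectors is the fraction of places where the functions agree. Distinct points of one type differ by a nonzero element of $G$, so this fraction is at most $1/2-g/d$. This proves property 2.

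For the line given by $(u,f)$, choose a set $T$ of $d/2$ zeros of $f$. All its points agree with $u$ on $T$. Thus $d^{-1/2}\sum_{z\in T}\mathbf e_{z,u(z)}$ is a center as in property 3. ∎

### 4.3 Proof of the Lower Bound $\min\{1,k\log k/n\}$

*Proof.* Let $\varepsilon=2^{-11}\le\gamma/8$ and $B=2^{27}=32/\varepsilon^2$. Let $g$ be the largest power of $256$ with $2^{2040g}\le\varepsilon k/8$. For $k\ge k_0$, we have $g\ge256$ and $g\ge c\log k$.

Take the configuration of Lemma 4 and set $M=\lfloor\varepsilon k/(8Q)\rfloor$, so that
$$\varepsilon k/16\le MQ\le\varepsilon k/8.$$
Place $MB$ copies of the configuration, indexed by $[M]\times[B]$, in orthogonal subspaces of $\mathcal H$.

**A random distribution.** The *block* $(m,x)\in[M]\times X$ consists of the images of $x$ in copies $(m,1),\dots,(m,B)$. There are $N=MgQ\ge ck\log k$ blocks. Independently in each block, declare one uniformly random point *present*.

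Let $t=\min\{1,\varepsilon N/n\}$. The distribution $P$ returns the origin with probability $1-t$. Otherwise, it returns the present point of a uniformly random block.

**The optimal distortion.** Mark each line in each copy independently with probability $\pi=8B^{g-1}/D\le1$. Call a line *selected* if it is marked and all its points are present. Within one copy, points are present independently with probability $1/B$. The expected number of selected lines is therefore
$$MB\cdot QD\cdot B^{-g}\pi=8MQ\le\varepsilon k.$$
So, except with probability $\varepsilon$, fewer than $k$ lines are selected.

The $D$ lines through a point are disjoint apart from that point. Given that the point is present, they are selected independently, each with probability $8/D$. The probability that none is selected is at most $e^{-8}\le\varepsilon$.

Use the origin as one center. If fewer than $k$ lines are selected, use their centers too. A point on a line whose center is used costs at most $1/2$, and every other present point costs at most $1$. Thus
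$$\mathbb E\inf_{\mathbf c}\mathcal D_P(\mathbf c)\le t\big(\tfrac12+2\varepsilon\big). \tag{12}$$

**The learner's distortion.** Let $\hat{\mathbf c}$ be the output of any learner. Let $\varphi(y)$ be the squared distance from $y$ to the nearest of $0,\hat c_1,\dots,\hat c_k$. On unit vectors, $0\le\varphi\le1$.

Across all copies, each type has $MBQ$ points, with pairwise squared distances at least $1+2\gamma$. Any $s\ge1$ of them, say $y_1,\dots,y_s$, and any center $z$ satisfy
$$\sum_{p=1}^s\|y_p-z\|^2\ge\frac1s\sum_{p<p'}\|y_p-y_{p'}\|^2\ge(s-1)\big(\tfrac12+\gamma\big).$$
Apply this to the at most $k+1$ nearest-center cells within each type. The average $\bar\varphi$ of $\varphi$ over all $NB$ points satisfies
$$\bar\varphi\ge\Big(1-\frac{k+1}{MBQ}\Big)\big(\tfrac12+\gamma\big)\ge\tfrac12+\gamma-\varepsilon.$$

Condition on the sample, its block indices and the learner's randomness. This fixes $\varphi$, while the present point of each unvisited block remains uniform. The expected number of visited blocks is at most $tn\le\varepsilon N$. Discarding their contribution gives
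$$\mathbb E\,\mathcal D_P(\hat{\mathbf c})\ge t\,(\mathbb E\bar\varphi-\varepsilon)\ge t\big(\tfrac12+\gamma-2\varepsilon\big). \tag{13}$$
By (12) and (13), some realization of $P$ forces expected excess distortion at least
$$t(\gamma-4\varepsilon)\ge t\gamma/2\ge c\min\{1,k\log k/n\}.\qquad\blacksquare$$

### 4.4 Proof of the Lower Bound in Theorem 1

*Proof.* Taking orthonormal points and $w_1=\dots=w_k$ gives $\mathrm R(n,k)\ge1/\sqrt n$. This handles $k<k_0$.

Let $k\ge k_0$ and $n_0=\lfloor k\log k\rfloor$. By (11) and Section 4.3, $\mathrm R(n,k)\ge c$ for every $n\le n_0$.

For $n>n_0$, take $n_0$ points with Rademacher complexity at least $c/2$. Repeat each one $m=\lfloor n/n_0\rfloor$ times, and fill the remaining positions with the origin. The sums of signs attached to the $n_0$ points are independent and symmetric. By Khintchine's inequality, each has expected absolute value at least $\sqrt{m/2}$. Jensen's inequality, applied to these absolute values, gives
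$$n\,\mathrm R(n,k)\ge\sqrt{m/2}\cdot\frac{cn_0}{2}\ge\frac c4\sqrt{nn_0}.\qquad\blacksquare$$

## 5 Comparisons to Existing Bounds

The table lists dimension-free upper bounds on excess distortion for $n\ge2k$, omitting constant factors.

| Reference | Upper bound |
|---|---|
| Biau et al. [2008] | $k/\sqrt n$ |
| Fefferman et al. [2016] | $\sqrt{k/n}\,\log^2n$ |
| Via Foster and Rakhlin [2019] | $\sqrt{k/n}\,\log^{3/2+\delta}n$, for fixed $\delta>0$ |
| Appert and Catoni [2021] | $\sqrt{k\log k/n}\,\log(n/k)$ |
| Theorem 2 | $\sqrt{k\log k/n}$ |

Attias and Kontorovich [2024] bound the fat-shattering dimension of these maxima at scale $\alpha$ by $O(k\log k/\alpha^2)$. This already implies that $O(k\log k)$ samples suffice at constant accuracy. Theorem 2 shows that this many are necessary for every algorithm. The lower bounds of order $dk\log k$ in dimension $d$, due to Csikós et al. [2019] and Attias and Kontorovich [2024], allow unbounded weights and do not give this conclusion.

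For multiclass margins, vector contraction gives $O(\Lambda\sqrt{k/n})$ [Maurer, 2016]. Covering arguments give $\Lambda/\sqrt n$ times a power of $\log(nk)$ [Lei et al., 2019]. Corollary 1 improves both.

## 6 Discussion

We determined the worst-case Rademacher complexity of maxima of $k$ bounded linear functions, up to universal constants, for every sample size. For $k$-means, we determined the best coefficient of $n^{-1/2}$ that is valid for all $n$, as well as the sample complexity at small constant accuracy.

Two questions remain. First, together with Bartlett et al. [1998], our results place the minimax sample complexity at small accuracy $\alpha$ between orders $k\log k/\alpha+k/\alpha^2$ and $k\log k/\alpha^2$. Is the latter correct when $\alpha$ tends to zero? Second, Theorem 3 uses the fact that each linear function has its own parameter vector, so that a random subset of the functions has small norm. Does the same bound hold when all $k$ functions share one parameter vector, as in structured prediction?

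## Appendix A: Related Work

**Clustering.** Klochkov et al. [2021] study $k$-means under moment assumptions, and Bucarelli et al. [2023] study other center-based objectives and subspace clustering. The bound of Zhivotovskiy quoted in Section 1.1 appears as Theorem 6 of Attias and Kontorovich [2024].

**Online learning and chaining.** Zhang [2002] used mistake bounds to construct sup-norm covers of linear classes. Burstein et al. [2026] use a common potential across scales to prove restricted isometry bounds. Lemma 3 uses both ideas, and samples its tests from a spectral window so that an update costs $O(\log k)$ bits regardless of $n$. Lemmas 1 and 2 adapt the usual chaining of ellipsoids [Talagrand, 2014] to subspaces that depend on the point being approximated. The fact that a random subset is exceeded by few other constraints is the sampling principle of Clarkson and Shor [1989].

**Codes.** Finding many low-weight words in one coset of a code with larger minimum distance is the locally dense code technique of Dumer et al. [2003]. Related constructions from algebraic curves appear in Ashikhmin et al. [2001] and Karthik and Manurangsi [2020]. Lemma 4 multiplies such a coset by functions of small degree, producing tight clusters whose size is proportional to the block length.

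## Appendix B: Proof of Proposition 1

Passing to the closure of $T$ does not affect either claim, so assume that $T$ is compact. Define
$$\gamma_2(T)=\inf\ \sup_{t\in T}\sum_{m\ge0}2^{m/2}\operatorname{dist}(t,S_m),$$
where the infimum is over nonempty sets $S_m\subseteq T$ with $|S_0|=1$ and $|S_m|\le2^{2^m}$. The majorizing measure theorem [Talagrand, 2014, Chapter 2] states that $c\,\gamma_2(T)\le\omega(T)\le C\gamma_2(T)$.

For the first claim, let $h=\lceil\log_2a\rceil+1$. For $m<h$, let $S_m$ be a single point of $T$. Obtain $S_{l+h}$ by replacing each point of $T_l$ with a nearest point of $T$. Then $\operatorname{dist}(t,S_{l+h})\le2\operatorname{dist}(t,T_l)$ for all $t\in T$. Since $2^{h/2}\le2\sqrt a$, the claim follows.

For the second claim, choose sets $(S_m)$ for which the defining supremum is at most $2\gamma_2(T)$. Let $h=\lfloor\log_2a\rfloor$ and $T_l=S_{l+h}$. Then $|T_l|\le2^{a2^l}$, and for every $t\in T$,
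$$\sum_l2^{l/2}\operatorname{dist}(t,T_l)\le2^{1-h/2}\gamma_2(T)\le C\omega(T)/\sqrt a.\qquad\blacksquare$$
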